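\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\hb}{\widehat\beta}
\newcommand{\Rloc}{\mathfrak R^{\mathrm{loc}}}
\newcommand{\Rcen}{\mathfrak R^{\mathrm{cen}}}
\newcommand{\Rsep}{\mathfrak R^{\mathrm{sep}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A short proof for private $\beta$-models]{A short proof of the privacy--utility trade-off for parameter estimation in hypergraph $\beta$-models}
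\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The degrees of a network can disclose its individual links, and the noise that prevents this limits what can be learned from them. Mandal and Nandy studied this trade-off for the $r$-uniform hypergraph $\beta$-model on $n$ nodes with bounded parameters. We give an elementary proof that the minimax mean squared error under $(\varepsilon,\delta)$-edge differential privacy is of order
\[
\min\{1,\;n^{-(r-1)}+(\varepsilon+\delta)^{-2}n^{-2(r-1)}\},
\]
and that a locally private release of the degrees attains it. The lower bound comes from two estimates of one covariance, and the upper bound from a variance computation. This recovers their central rate, with no logarithmic loss and no assumption that a maximum likelihood estimator exists. It also shows that their local lower bound, of order $\varepsilon^{-2}n^{-(r-1)}$, is false as stated. The same argument proves that this larger rate is the correct one when every hyperedge is randomized separately.
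\end{abstract}

\maketitle

\section{Introduction}

Data on contacts, transactions and group communication are often published only as a count of interactions for each individual. These counts still reveal a link to anyone who knows the rest of the network. Differential privacy \cite{DMNS} prevents such inferences by randomizing the release, and one would like to know how much statistical accuracy this costs.

Mandal and Nandy \cite{MN} posed this question for the hypergraph $\beta$-model. Their main result is a characterization of the minimax risk, consisting of lower and upper bounds under local and central privacy. The purpose of this paper is to prove the characterization from first principles. One of the four bounds turns out to be incorrect, and the proof supplies its sharp replacement.

\subsection{Statistical model and problem formulation}

Fix an integer $r\ge2$ and a number $M>0$, and put
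\[
\Theta:=[-M,M]^n,\qquad N:=n^{r-1},\qquad \sigma(z):=\frac{1}{1+\exp(-z)}.
\]
The index $e$ runs over the $r$-element subsets of $[n]$, and $u(e):=\sum_{i\in e}u_i$ for $u\in\R^n$. In the $r$-uniform $\beta$-model \cite{Stasi}, the hyperedge indicators $X=(X_e)$ are independent with $\PP_\beta[X_e=1]=\sigma(\beta(e))$. The degree sequence $d=d(X)$ is given by $d_i=\sum_{e\ni i}X_e$, and
\begin{equation}\label{eq:model}
\PP_\beta[X=x]=\exp\{\langle\beta,d(x)\rangle-\Psi(\beta)\},
\qquad
\Psi(\beta):=\sum_e\log\bigl(1+\exp\beta(e)\bigr).
\end{equation}
Each degree is a sum of at most $N$ independent Bernoulli variables, and
\begin{equation}\label{eq:moments}
\E_\beta d=\nabla\Psi(\beta),\qquad \Var_\beta(d_i)\le N/4 .
\end{equation}
The problem is to minimize, over private estimators $\hb$, the worst-case risk
\[
R(\hb):=\sup_{\beta\in\Theta}\frac1n\,\E_\beta\|\hb-\beta\|^2 .
\]

\subsection{Privacy Framework}

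Two hypergraphs are \emph{neighbors} if they differ in a single hyperedge.

\begin{definition}[Edge differential privacy \cite{NRS}]
A randomized map $\mathcal M$ is \emph{$(\varepsilon,\delta)$-private} if
$\PP[\mathcal M(x)\in B]\le e^{\varepsilon}\,\PP[\mathcal M(x')\in B]+\delta$
for all neighbors $x,x'$ and all measurable $B$.
\end{definition}

Post-processing preserves this property. We use the two classes of estimators defined in \cite{MN}.

\begin{enumerate}
\item \textbf{Local differential privacy.} Every node randomizes its own degree, the resulting vector of $n$ reports is $(\varepsilon,0)$-private, and $\hb$ is computed from that vector. The infimum of $R(\hb)$ over all such procedures is denoted by $\Rloc(\varepsilon)$.
\item \textbf{Central differential privacy.} A curator sees $d$ and publishes an $(\varepsilon,\delta)$-private estimator $\hb$. The infimum of $R(\hb)$ is denoted by $\Rcen(\varepsilon,\delta)$.
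\end{enumerate}

\subsection{Major Contributions}

\begin{enumerate}
\item \textbf{One short proof for both privacy models.} Theorem~\ref{thm:main} determines $\Rloc$ and $\Rcen$ up to constants for all $n$, $\varepsilon$ and $\delta$, and its proof relies on no result from the literature. The lower bounds in \cite{MN} use a packing, private versions of the lemmas of Fano and Assouad, a coupling of mixtures, and the non-private bound of \cite{NB}. We instead bound the derivative of the probability that $\hb_i\ge0$. The upper bounds in \cite{MN} use nets, concentration inequalities, estimates from \cite{NB}, and privacy accounting for noisy gradient descent. We instead use one estimator, whose analysis needs only convexity and the variance of a noisy degree.

\item \textbf{Stronger conclusions.} The logarithmic factors disappear, as does the assumption that the likelihood has a maximizer in $\Theta$. The dependence on $\delta$ is sharp.

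\item \textbf{A correction of the local rate.} The local and central risks have the same order, and \cite[Theorem~2.1]{MN} is false as stated. We locate the error and prove the claimed rate in a more restrictive local model (Theorem~\ref{thm:sep}).
\end{enumerate}

\subsection{Related Work}

Maximum likelihood estimation without privacy is studied in \cite{CDS} for graphs and in \cite{NB,VW} for hypergraphs. The non-private minimax rate $1/N$ is due to Nandy and Bhattacharya \cite{NB}. Karwa and Slavkovi\'c \cite{KS} studied the discrete Laplace release of degrees used below. For graphs, they showed that it has no first-order asymptotic cost when $\varepsilon$ is not too small. Chang et al.\ \cite{Chang} randomize each edge of a graph separately and obtain coordinatewise errors of order $\varepsilon^{-1}n^{-1/2}$ when $\varepsilon\gg n^{-1/4}$.

Apart from \cite{MN}, the closest work concerns the Bradley--Terry--Luce model. There Cai, Wang and Zhang \cite{CWZ} prove a lower bound by their score attack and match it by a Laplace perturbation of the likelihood. An entrywise version appears in \cite{CCW}. The idea of using privacy to bound the covariance between the output and the score comes from this line of work. We apply it to an indicator, which removes the tail estimates and the smooth prior, and we conclude with Assouad's averaging argument \cite{Assouad}.

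The other ingredients are also known. The expansion of the covariance over hyperedges is the Margulis--Russo formula \cite{Russo}. Barber and Duchi \cite{BD} derived private lower bounds from stability in total variation alone. The role of $\varepsilon+\delta$, including the fact that $(\varepsilon+\delta,0)$-privacy implies $(\varepsilon,\delta)$-privacy, appears in \cite{ASZ18,ASZ21}. The factor $\varepsilon^2$ in Theorem~\ref{thm:sep} is an instance of the contraction of information under local privacy \cite{DJW,BCO}. Our treatment of the constrained likelihood is the standard strong convexity argument, as in \cite[Lemma~9]{Shah}. Our contribution is to combine these into a short proof and to draw the consequences listed above.

\subsection{Notation and paper organization}

We write $\|\cdot\|$ for the Euclidean norm. Constants implicit in $\lesssim$ and $\asymp$ depend only on $r$, $M$ and any displayed subscript. Section~\ref{sec:tradeoff} states the main theorem and compares it with the lower bounds of \cite{MN}. Section~\ref{sec:local} presents the optimal estimator. Section~\ref{sec:gd} treats gradient descent and is not needed for the main theorem. Section~\ref{sec:discussion} concludes. The proofs are in the appendices, and the main theorem uses only Appendices~\ref{app:main} and~\ref{app:local}.

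\section{Privacy--Utility Trade-offs}\label{sec:tradeoff}

For $t>0$ define
\[
\varrho(t):=\min\Bigl\{M^2,\ \max\Bigl\{\frac1N,\ \frac1{t^2N^2}\Bigr\}\Bigr\}.
\]
The truncation reflects the estimator $\hb=0$, which is private and has risk $M^2$.

\begin{theorem}\label{thm:main}
There is a constant $C=C(r,M)$ such that, for all $n\ge1$, $\varepsilon>0$ and $\delta\in[0,1]$,
\begin{equation}\label{eq:main}
\tfrac14\,\varrho(\varepsilon+\delta)\;\le\;\Rcen(\varepsilon,\delta)\;\le\;\Rloc(\varepsilon+\delta)\;\le\;C\,\varrho(\varepsilon+\delta).
\end{equation}
The first inequality holds even if the curator sees the whole hypergraph.
\end{theorem}

\subsection{Lower bounds under local differential privacy}

Taking $\delta=0$ gives $\Rloc(\varepsilon)\asymp\varrho(\varepsilon)$. In \cite[Theorem~2.1]{MN} it is asserted that, for some $c_0=c_0(r,M,\varepsilon_0)>0$,
\begin{equation}\label{eq:claim}
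\Rloc(\varepsilon)\ge\frac{c_0}{\varepsilon^2N}\qquad\text{for all }\varepsilon\le\varepsilon_0\text{ and }n\ge16 .
\end{equation}
No such constant exists. Fix $\varepsilon\in(0,\varepsilon_0]$ with $\varepsilon^2<c_0/C$. For every $n$ with $N\ge\varepsilon^{-2}$, Theorem~\ref{thm:main} gives
\[
\Rloc(\varepsilon)\le \frac CN<\frac{c_0}{\varepsilon^2N}.
\]
The release that violates \eqref{eq:claim} is the discrete Laplace mechanism of \cite{MN} itself. The argument given for \eqref{eq:claim} invokes \cite[Theorem~1]{DJW}, which needs the likelihood ratio bound $e^\varepsilon$ for \emph{every} pair of inputs. Edge privacy provides it only for neighbors.

Two versions of \eqref{eq:claim} are true. If $c_0$ may depend on $\varepsilon$, it follows from Theorem~\ref{thm:main}, because $\varrho(\varepsilon)\ge\min\{M^2,1\}/N$. To get the factor $\varepsilon^{-2}$ with a uniform constant, one must change the model. Suppose that each bit $X_e$ is sent independently through a channel $Q_e$ satisfying
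\[
e^{-\varepsilon}Q_e(\cdot\mid0)\le Q_e(\cdot\mid1)\le e^{\varepsilon}Q_e(\cdot\mid0),
\]
and that $\hb$ is computed from the outputs $(Y_e)$. Let $\Rsep(\varepsilon)$ be the infimum of $R(\hb)$ over all such channels and estimators.

\begin{theorem}\label{thm:sep}
For all $n\ge1$ and $\varepsilon\in(0,\varepsilon_0]$,
\[
\min\Bigl\{\frac{M^2}4,\ \frac1{\varepsilon^2N}\Bigr\}\;\le\;\Rsep(\varepsilon)\;\lesssim_{\varepsilon_0}\;\min\Bigl\{M^2,\ \frac1{\varepsilon^2N}\Bigr\}.
\]
\end{theorem}

The rates differ because a node that knows its degree adds noise once, whereas separate randomization adds noise for each potential hyperedge through the node.

\subsection{Lower bounds under central differential privacy}

Suppose that $\varepsilon N\ge c$ and $\delta\le\varepsilon$. Then $\varrho(\varepsilon+\delta)\ge\varrho(\varepsilon)/4$, and the maximum in the definition of $\varrho(\varepsilon)$ is at most $\max\{1,c^{-2}\}$. Hence Theorem~\ref{thm:main} gives
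\begin{equation}\label{eq:central}
\Rcen(\varepsilon,\delta)\ge\frac{\min\{1,M^2,c^2M^2\}}{16}\,
\max\Bigl\{\frac1{n^{r-1}},\ \frac1{\varepsilon^2n^{2(r-1)}}\Bigr\}.
\end{equation}
This is the conclusion of \cite[Theorem~2.2]{MN}. That theorem assumes $\delta=o(1)$, which its proof uses in the form $\delta=o(\varepsilon)$, treating $\varepsilon$ as fixed. In that setting $\delta\le\varepsilon$ for all large $n$, so \eqref{eq:central} applies. When $\varepsilon$ varies with $n$, the condition $\delta=o(1)$ alone is not enough: for $\varepsilon=c/N$ and $\delta=N^{-1/2}$, the risk is at most $C/N$.

\section{Optimal Estimation from the Discrete Laplace Release}\label{sec:local}

As in \cite{KS,MN}, the nodes release
\[
d^{\mathrm{loc}}:=d+Z,\qquad \PP[Z_i=z]\propto e^{-\varepsilon|z|/r}\quad(z\in\mathbb Z),
\]
where $Z_1,\dots,Z_n$ are independent of each other and of $X$.

\begin{theorem}\label{thm:release}
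The vector $d^{\mathrm{loc}}$ is $(\varepsilon,0)$-private. Its mean is $\E_\beta d$, and each of its coordinates has variance at most $N/4+2r^2/\varepsilon^2$.
\end{theorem}

Let $n>r$. For $y\in\R^n$ and $\lambda\ge0$, define
\begin{equation}\label{eq:estimator}
\hb_\lambda(y):=\argmin_{\gamma\in\Theta}\bigl\{\Psi(\gamma)-\langle y,\gamma\rangle+\lambda\|\gamma\|^2\bigr\}.
\end{equation}
Since $\Theta$ is compact, a minimizer exists for every $y$, whether or not $y$ is a degree sequence. It is unique because, as shown in \eqref{eq:hessian}, $\Psi$ is strongly convex on $\Theta$ with modulus
\[
m:=\sigma'(rM)\binom{n-2}{r-1}\asymp N .
\]

\begin{theorem}\label{thm:upper}
Let $n>r$. Let $y$ be a random vector with $\E_\beta y=\E_\beta d$ and $\Var_\beta(y_i)\le v$ for all $i\in[n]$ and $\beta\in\Theta$. Then
\[
R\bigl(\hb_\lambda(y)\bigr)\le\frac{v+4\lambda^2M^2}{m^2}.
\]
In particular, for all $\varepsilon>0$ and $0\le\lambda\lesssim\sqrt N$,
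\begin{equation}\label{eq:localrate}
R\bigl(\hb_\lambda(d^{\mathrm{loc}})\bigr)\lesssim\frac1N+\frac1{\varepsilon^2N^2}.
\end{equation}
\end{theorem}

\begin{remark}
The main theorem needs only $\lambda=0$. We allow a penalty in order to cover \cite[Theorem~3.2]{MN}. There the same objective is optimized over $\R^n$ and the solution is assumed to lie in $\Theta$, in which case it equals \eqref{eq:estimator}. That theorem is stated with $\lambda\asymp N^{-1/2}$ and proved with $\lambda\asymp N^{1/2}$ and $\varepsilon\le\varepsilon_0$. For both choices of $\lambda$ and this range of $\varepsilon$, \eqref{eq:localrate} improves on its bound of order $(\log n)/(\varepsilon^2N)$.
\end{remark}

\section{Gradient-Based Estimation under Differential Privacy}\label{sec:gd}

Let $n>r$ and $L:=\frac r4\binom{n-1}{r-1}$. Starting from $\beta^{(0)}=0$, consider the iteration
\begin{equation}\label{eq:gd}
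\beta^{(k+1)}:=\mathsf{Proj}_\Theta\Bigl(\beta^{(k)}-h\bigl[\nabla\Psi(\beta^{(k)})-d+W_k\bigr]\Bigr).
\end{equation}
Each noise vector $W_k$ is centered, is independent of $X$, and has coordinates of variance at most $s^2$.

\begin{theorem}\label{thm:gd}
If $0<h\le2/(m+L)$, then for every integer $T\ge0$,
\[
R(\beta^{(T)})^{1/2}\le Me^{-hmT}+\frac{\sqrt{N/4+s^2}}{m}.
\]
\end{theorem}

The vectors $W_k$ may depend on one another. If $W_k=-Z$ for all $k$, the iteration sees only $d^{\mathrm{loc}}$, so it is locally private however long it runs. With $h=1/L$ it reaches the rate \eqref{eq:localrate} after $T\lesssim\log n$ steps.

The DP-GD estimator of \cite{MN} draws fresh Gaussian noise at each step. To state its guarantee, let $\delta\in(0,1)$, let $T$ be the least nonnegative integer with $T\ge32(r-1)e^{4rM}\log(NM^2)$, and set
\[
h_0:=\frac{ne^{-2rM}}{4\binom nr}=\frac{re^{-2rM}}{4\binom{n-1}{r-1}},
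\qquad
s_0^2:=\frac{4rT\log(1/\delta)}{\varepsilon^2}.
\]

\begin{theorem}\label{thm:gauss}
Let $h=\min\{h_0,2/(m+L)\}$, and let the $W_k$ be independent $\mathcal N(0,s^2I_n)$ vectors with $s\le s_0$. Then
\[
R(\beta^{(T)})\lesssim\max\Bigl\{\frac1N,\ \frac{(\log n)\log(1/\delta)}{\varepsilon^2N^2}\Bigr\}.
\]
If $s=s_0$ and $\varepsilon\le2\log(1/\delta)$, then $\beta^{(T)}$ is $(\varepsilon,\delta)$-private.
\end{theorem}

\begin{remark}\label{rem:tuning}
In our normalization, \cite{MN} takes $h=h_0$ and $s=\binom nr n^{-r}s_0$. Since $m\le\frac14\binom{n-1}{r-1}$, our step size equals $h_0$ whenever $r(r+1)\le32e^{2rM}$, for example if $r\le5$ or $M\ge0.1$. In this range we recover the risk bound of \cite[Theorem~4.2]{MN} for the same algorithm, without its existence assumption. Outside this range the step $h_0$ can be too large for that bound to hold (Appendix~\ref{app:step}). We prove privacy for $s=s_0$ and make no privacy claim for the noise level of \cite[Theorem~4.1]{MN}, which is smaller by a factor of about $r!$.
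\end{remark}

\section{Discussion and future directions}\label{sec:discussion}

For bounded parameters, a trusted curator improves the minimax risk by at most a constant factor over a local release of the degrees. Moreover, when $M$ is known, logarithmically many gradient steps attain the optimal rate. Thus the possible nonexistence of the unconstrained maximum likelihood estimator does not create the computational gap conjectured in \cite{MN}, at least for the minimax risk over $\Theta$.

Our upper constant grows exponentially with $rM$, and we have not tried to match it from below. The sharp dependence on $M$, which matters for sparse networks, is a natural next question.

\appendix

\section{Proofs of results in Section~\ref{sec:tradeoff}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a randomized estimator $\hb$ computed from $X$, put
\[
S_i:=\mathbf 1\{\hb_i\ge0\},\qquad f_i(x):=\PP[\hb_i\ge0\mid X=x].
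\]
The function $f_i$ does not depend on $\beta$.

\begin{lemma}\label{lem:cov}
Let $K>0$. If $\Cov_\beta(S_i,d_i)\le K/4$ for all $i\in[n]$ and $\beta\in\Theta$, then $R(\hb)\ge\frac14\min\{M^2,K^{-2}\}$.
\end{lemma}

\begin{proof}
Let $g_i(\beta):=\E_\beta S_i=\sum_xf_i(x)\PP_\beta[X=x]$. Differentiating this finite sum with \eqref{eq:model} and \eqref{eq:moments} gives $\partial g_i/\partial\beta_i=\Cov_\beta(S_i,d_i)\le K/4$.

Put $a:=\min\{M,1/K\}$. Let $\beta^+,\beta^-\in\{-a,a\}^n$ differ only in coordinate $i$, with $\beta_i^\pm=\pm a$. Then $g_i(\beta^+)-g_i(\beta^-)\le2aK/4\le1/2$. An estimate of the wrong sign has squared error at least $a^2$, so
\[
\E_{\beta^+}(\hb_i-a)^2+\E_{\beta^-}(\hb_i+a)^2\ge a^2\bigl\{1-g_i(\beta^+)+g_i(\beta^-)\bigr\}\ge a^2/2 .
\]
Thus, for each $i$, the average of $\E_\beta(\hb_i-\beta_i)^2$ over $\beta\in\{-a,a\}^n$ is at least $a^2/4$. Averaging over $i$ proves the lemma.
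\end{proof}

\noindent\textbf{The first inequality.}
Let $\hb$ be $(\varepsilon,\delta)$-private and put $t:=\varepsilon+\delta$. By Cauchy--Schwarz, $\Var_\beta(S_i)\le1/4$ and \eqref{eq:moments},
\[
\Cov_\beta(S_i,d_i)\le\sqrt N/4 .
\]
For neighbors $x,x'$, privacy gives $f_i(x')\ge e^{-\varepsilon}(f_i(x)-\delta)\ge f_i(x)-t$. Write $X^{e\to b}$ for $X$ with $X_e$ set to $b$. Since the hyperedges are independent,
\[
\Cov_\beta(S_i,d_i)=\sum_{e\ni i}\Cov_\beta(f_i(X),X_e)
=\sum_{e\ni i}\Var_\beta(X_e)\,\E_\beta\bigl[f_i(X^{e\to1})-f_i(X^{e\to0})\bigr]\le\frac{tN}4 .
\]
Lemma~\ref{lem:cov} with $K=\min\{\sqrt N,tN\}$ yields $R(\hb)\ge\varrho(t)/4$.

\medskip\noindent\textbf{The second inequality.}
If two probabilities satisfy $p\le e^{\varepsilon+\delta}p'$, then $p\le e^{-\delta}p+\delta\le e^\varepsilon p'+\delta$. Hence every local procedure with parameter $\varepsilon+\delta$ is $(\varepsilon,\delta)$-private, and the curator can run it.

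\medskip\noindent\textbf{The third inequality.}
For $n>r$, use the better of $\hb=0$ and the estimator in \eqref{eq:localrate}, with $\lambda=0$ and with $t$ in place of $\varepsilon$. For $n\le r$ we have $\varrho(t)\ge\min\{M^2,r^{1-r}\}$, so $\hb=0$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $\pi_e:=\E_\beta[X_e\mid Y_e]$. By Bayes' rule, the log-odds of $\pi_e$ differ from $\beta(e)$ by at most $\varepsilon$. As $\sigma'\le1/4$, it follows that $|\pi_e-\sigma(\beta(e))|\le\varepsilon/4$, and so $\Var_\beta(\pi_e)\le\varepsilon^2/16$. The pairs $(X_e,Y_e)$ are independent, and $\hb$ depends on $X$ only through $Y$. Conditioning on $Y$ and applying Cauchy--Schwarz gives
\[
\Cov_\beta(S_i,d_i)=\Cov_\beta\Bigl(S_i,\sum_{e\ni i}\pi_e\Bigr)\le\frac{\varepsilon\sqrt N}8 .
\]
Lemma~\ref{lem:cov} with $K=\varepsilon\sqrt N/2$ proves the lower bound.

For the upper bound, obtain $Y_e$ by adding to $X_e$ independent integer noise with mass function proportional to $\exp(-\varepsilon|z|)$. By \eqref{eq:laplace} below, $y_i:=\sum_{e\ni i}Y_e$ has mean $\E_\beta d_i$ and variance at most $N(1/4+2/\varepsilon^2)$. For $n>r$, use the better of $\hb=0$ and $\hb_0(y)$, and apply Theorem~\ref{thm:upper}. For $n\le r$, use $\hb=0$. \qed

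\section{Proofs of results in Section~\ref{sec:local}}\label{app:local}

\subsection{Proof of Theorem~\ref{thm:release}}

Given $X=x$, the probability of releasing $y\in\mathbb Z^n$ is a constant multiple of $\exp(-\varepsilon\|y-d(x)\|_1/r)$. Neighbors satisfy $\|d(x)-d(x')\|_1=r$, so privacy follows from the triangle inequality. An integer random variable with mass function proportional to $e^{-b|z|}$ has mean zero and variance
\begin{equation}\label{eq:laplace}
\frac{2e^{-b}}{(1-e^{-b})^2}=\frac1{2\sinh^2(b/2)}\le\frac2{b^2}.
\end{equation}
Take $b=\varepsilon/r$ and use \eqref{eq:moments}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Each node lies in $\binom{n-1}{r-1}=\binom{n-2}{r-1}+\binom{n-2}{r-2}$ of the sets $e$, and each pair of nodes lies in $\binom{n-2}{r-2}$ of them. Hence, for $u\in\R^n$,
\[
\sum_eu(e)^2=\binom{n-2}{r-1}\|u\|^2+\binom{n-2}{r-2}\Bigl(\sum_iu_i\Bigr)^2 .
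\]
Since $\sigma'\ge\sigma'(rM)$ on $[-rM,rM]$, we obtain
\begin{equation}\label{eq:hessian}
u^\top\nabla^2\Psi(\gamma)\,u=\sum_e\sigma'(\gamma(e))\,u(e)^2\ge m\|u\|^2\qquad\text{for all }\gamma\in\Theta .
\end{equation}
Let $F$ be the objective in \eqref{eq:estimator}, let $\hb$ be its minimizer, and put $u:=\hb-\beta$. Moving from $\hb$ towards $\beta$ stays in $\Theta$, so $\langle\nabla F(\hb),u\rangle\le0$. Together with \eqref{eq:hessian}, this gives
\[
m\|u\|^2\le\langle\nabla F(\hb)-\nabla F(\beta),u\rangle\le\|\nabla F(\beta)\|\,\|u\| .
\]
By \eqref{eq:moments}, $\nabla F(\beta)=\E_\beta y-y+2\lambda\beta$. Therefore
\[
m^2\,\E_\beta\|u\|^2\le\sum_i\Var_\beta(y_i)+4\lambda^2\|\beta\|^2\le n\,(v+4\lambda^2M^2).
\]
The bound \eqref{eq:localrate} follows from Theorem~\ref{thm:release} and $m\asymp N$. \qed

\section{Proofs of results in Section~\ref{sec:gd}}

\subsection{Proof of Theorem~\ref{thm:gd}}

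We use the usual contraction argument, centered at the true parameter as in the sparse regression analysis of \cite{CWZ}. From $\sigma'\le1/4$ and $u(e)^2\le r\sum_{i\in e}u_i^2$, the quadratic form in \eqref{eq:hessian} is at most $L\|u\|^2$. As $h\le2/(m+L)$, the Jacobian of $\Phi(\gamma):=\gamma-h\nabla\Psi(\gamma)$ has operator norm at most $1-hm$ on $\Theta$. The point being projected in \eqref{eq:gd} differs from $\beta$ by
\[
\Phi(\beta^{(k)})-\Phi(\beta)+h\,(d-\E_\beta d-W_k),
\]
and projection onto $\Theta$ does not increase the distance to $\beta$. By Minkowski's inequality, $a_k:=(\E_\beta\|\beta^{(k)}-\beta\|^2/n)^{1/2}$ satisfies
\[
a_{k+1}\le(1-hm)\,a_k+h\sqrt{N/4+s^2},\qquad a_0\le M .
\]
Summing the geometric series finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

The risk is at most $4M^2$, so for the first claim we may assume $n\ge2r$. Write $D:=\binom{n-1}{r-1}$. Then $m\ge e^{-rM}D/8$ and $h\ge\min\{h_0,1/L\}\ge e^{-2rM}/(rD)$, so $hm\ge e^{-3rM}/(8r)$. The choice of $T$ now gives $hmT\ge\frac12\log(NM^2)$, that is, $Me^{-hmT}\le N^{-1/2}$. Since $T\lesssim\log n$, Theorem~\ref{thm:gd} proves the risk bound.

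For privacy we use the following result of Bun and Steinke \cite{BS}. If $T$ adaptively chosen queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,s^2I)$ noise, then the answers are jointly $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-private, where $\kappa=T\Delta^2/(2s^2)$. The case $T=0$ is trivial. Otherwise $\Delta=\sqrt r$ and $s=s_0$ give $\kappa=\varepsilon^2/(8\log(1/\delta))\le\varepsilon/4$. The first privacy parameter is then at most $\varepsilon/4+\varepsilon/\sqrt2<\varepsilon$. \qed

\subsection{The step size in Remark~\ref{rem:tuning}}\label{app:step}

Take $r=100$, $M=1/100$, $\beta=(M/2)\mathbf 1$ and $h=h_0$. Fix $\varepsilon$ and $\delta$, and let $n\to\infty$. By Chebyshev's inequality and a union bound, with probability tending to one, all coordinates of $h_0(d-\E_\beta d-W_k)$ are at most $0.1$ in absolute value for all $k<T$. On this event, a step from $bM\mathbf 1$ with $b\in\{-1,0,1\}$ changes each coordinate, before projection, by
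\[
25e^{-2}\{\sigma(1/2)-\sigma(b)\}
\]
up to an error of $0.1$. The displayed number exceeds $0.3$ for $b\le0$ and is below $-0.3$ for $b=1$. As $2M=0.02$, the iterates alternate between $M\mathbf 1$ and $-M\mathbf 1$, and the risk does not tend to zero.

\end{document}
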